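# Chi-square tails of Conditional Mutual Information under Conditional Permutation and Randomisation: an optimal relative error bound for alphabets of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łazęcka, Kołodziejek and Mielniczuk proved that the resampled Conditional Mutual Information has a chi-square limit under Conditional Permutation and Conditional Randomisation, for a fixed positive distribution on fixed alphabets. We strengthen this to a finite-sample bound on the relative error of tail probabilities, with constants that do not depend on the alphabets. Let $\lambda$ be the smallest expected cell count after a fraction $\lambda^{-3}$ of the cells has been disregarded. In both schemes, the chi-square law with the correct mean reproduces a tail probability $\alpha\ge e^{-c\lambda}$ with relative error at most $C\sqrt{\log(e/\alpha)/\lambda}$. The order of the error and the range of $\alpha$ are both optimal. The result justifies the test with estimated degrees of freedom whenever $\lambda\to\infty$, however slowly, and shows that the two schemes give equivalent p-values far into the tail. We also characterise when the classical number of degrees of freedom may be kept. For balanced tables with growing expected counts, this is possible exactly when there are $o(n^{2/3})$ cells, while the adjusted approximation allows $o(n)$ cells.

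## 1 Introduction

Algorithms for feature selection and for learning graphical models test many hypotheses of the form $X\perp\!\!\!\perp Y\mid Z$. The vector $Z$ often has a number of values that is not small compared with the sample size $n$, and corrections for multiplicity call for very small p-values. A useful approximation to the null distribution should therefore hold for large alphabets and have a small *relative* error.

For discrete data, a standard statistic is the empirical Conditional Mutual Information ($CMI$). It can be calibrated by permuting $X$ within the strata of $Z$ (Conditional Permutation, CP, see [2]) or by redrawing $X$ from a known law $P_{X|Z}$ (Conditional Randomisation, CR, see [3]). Łazęcka, Kołodziejek and Mielniczuk [1, Theorem 6] proved that in both schemes, for almost every data sequence,

$$2n\,\widehat{CMI}^*\xrightarrow{d}\chi^2_d,\qquad d=(|\mathcal X|-1)(|\mathcal Y|-1)|\mathcal Z|. \tag{1}$$

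Here the distribution of $(X,Y,Z)$ is fixed and strictly positive. In their simulations, it is much better to replace $d$ by the mean of the resampled statistic, as proposed in [2]. The limit (1) does not distinguish between these two choices.

Limit laws for tables with many cells go back to Morris [4], Haberman [5] and Koehler [6], and Gaunt [7] gives additive error bounds for goodness-of-fit statistics. The closest results on tails are the following.

- Kallenberg [8] and Mirakhmedov [9] study moderate and large deviations for one multinomial vector with a growing number of cells. There only the total count is fixed, whereas CP fixes both margins of every stratum.
- Kolassa and Robinson [10] obtain relative errors for permutation tests in fixed dimension, under a smoothness condition.
- Harremoës [11] conjectures sharp tail inequalities for a single $2\times2$ table.

We know of no earlier relative error bound for the resampled $CMI$ that is uniform in the alphabets and the margins. Our subject is calibration only. For the power of such tests on large alphabets, see Kim et al. [12].

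In this paper we (i) prove such a bound for CP and CR (Theorem 1); (ii) show that its order and range cannot be improved (Proposition 1); (iii) deduce the accuracy of the test with estimated degrees of freedom, a necessary and sufficient condition for the approximation (1), and the equivalence of the two schemes (Corollaries 1–3).

The proof uses several known ideas. The partition of a table into $2\times2$ tables goes back to Lancaster [13]. Generating these by dyadic quantile transforms is the Komlós–Major–Tusnády construction [14], in the bivariate form of [15, 16]. Lemma 3 rests on a uniform lattice version of the signed root approximation, cf. [17]. Lemma 4 is an instance of the semigroup method of [18, 19]. The comparison of spherical and Gaussian coordinates is classical, see [20]. The main new step is to control the total coupling error *conditionally on the approximating chi-square variable* (Theorem 2).

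## 2 Preliminaries

Let $X,Y,Z$ take values in sets $\mathcal X,\mathcal Y,\mathcal Z$ of sizes $I\ge2$, $J\ge2$, $K\ge1$. Then $d=(I-1)(J-1)K$ satisfies $d\le IJK\le4d$. Zero probabilities and empty strata are allowed.

We write $n(x,z)$, $n(y,z)$, $n(z)$ for the marginal counts of the sample, and $P^*,E^*$ for probability and expectation under resampling. The counts of the resampled data are $N(x,y,z)$, and $N(U,V,z)$ is their sum over $x\in U$, $y\in V$. Put

$$G=2n\,\widehat{CMI}^*=2\sum_{x,y,z}N(x,y,z)\log\frac{N(x,y,z)\,n(z)}{N(x,\mathcal Y,z)\,n(y,z)},$$

where empty cells contribute zero, and let

$$\nu=E^*G,\qquad \mu(x,y,z)=E^*N(x,y,z).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ are also absolute. We use the standard equivalences between tail, moment and exponential moment bounds for sub-Gaussian and sub-exponential variables [21, Propositions 2.5.2 and 2.7.1].

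Let $D(k,m)=2(k\log(k/m)-k+m)$. The moment generating function of a binomial or hypergeometric variable $N$ with mean $m>0$ is at most that of the Poisson law with mean $m$ [22]. Chernoff's bound thus gives

$$P\big(D(N,m)\ge v\big)\le2e^{-v/2},\qquad P\big(N\notin[m/2,2m]\big)\le2e^{-m/8}. \tag{2}$$

Let $\phi,\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For real $k>0$, let $f_k$ be the density of $\chi^2_k$, and put

$$Q_k(t)=P(\chi^2_k\ge t),\qquad u_k(t)=1-\log Q_k(t)\ge1 .$$

**Lemma 1.** *For $v,t,w\ge0$:*

1. $P\big(|\sqrt{\chi^2_k}-\sqrt k|\ge v\big)\le2e^{-v^2/2}$;
2. $\big|\frac{d}{dk}\log u_k(kv)\big|\le2/k$;
3. $\big|\frac{\partial}{\partial k}\sqrt{u_k(t)}\big|\le C/\sqrt k$ *if* $k\ge1/4$;
4. $f_k(w)\le H\,Q_k(t)\,e^{H|w-t|}$ *if $k\ge2$, where $H=C\sqrt{u_k(t)/(k+t)}$.*

Lemmas 1, 3 and 4 are proved in the Appendix.

## 3 Resampling scenarios

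### 3.1 Conditional Permutation scenario

In CP the values of $X$ are permuted uniformly, independently in each stratum. A table with the observed margins has probability

$$\prod_z\frac{\prod_xn(x,z)!\,\prod_yn(y,z)!}{n(z)!\,\prod_{x,y}N(x,y,z)!}, \tag{3}$$

see [1, Theorem 2]. Every $N(U,V,z)$ is hypergeometric, and $\mu(x,y,z)=n(x,z)n(y,z)/n(z)$, with $0/0=0$.

#### 3.1.1 Decomposition into $2\times2$ tables

Split $\mathcal X$ into two parts whose sizes differ by at most one, and repeat until only singletons remain. This gives $I-1$ sets $U$ that are split, each into children $U_1,U_2$. Doing the same for $\mathcal Y$ gives $J-1$ sets $V$.

A *block* is a set of cells $U\times V\times\{z\}$. There are $d$ blocks. We number them lexicographically in $(z,U,V)$, with parents before children. For block $j$, let $T_j$ be the table $(N(U_a,V_b,z))_{a,b=1,2}$, and let $g_j$ be the statistic $G$ of this $2\times2$ table.

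The *level* of a block is $(l,l')=(\lceil\log_2|U|\rceil,\lceil\log_2|V|\rceil)$. If $2^{l-1}<|U|\le2^l$, both children have size in $[2^{l-2},2^{l-1}]$. Hence blocks of one level are disjoint, and each of their quadrants $U_a\times V_b\times\{z\}$ has at least $2^{l+l'-4}$ cells.

**Lemma 2.** *We have $G=\sum_{j=1}^dg_j$. The margins of $T_j$ are determined by the margins of $N$ and by $T_1,\dots,T_{j-1}$. Given these tables, $T_j$ has the hypergeometric law with those margins.*

*Proof.* For any function $h$ of two sets, sum the expression

$$\sum_{a,b}h(U_a,V_b)-\sum_ah(U_a,V)-\sum_bh(U,V_b)+h(U,V)$$

over all $(U,V)$. It telescopes in each argument to

$$\sum_{x,y}h(x,y)-\sum_xh(x,\mathcal Y)-\sum_yh(\mathcal X,y)+h(\mathcal X,\mathcal Y).$$

Taking $h=2N\log N$ in each stratum proves the first claim.

The counts $N(U_a,V,z)$ are sums of margins of $N$ if $V=\mathcal Y$. Otherwise they are entries of the earlier table belonging to $U$ and the parent of $V$. The counts $N(U,V_b,z)$ are treated symmetrically.

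Finally, $h=\log N!$ shows that (3) is the product of the hypergeometric probabilities of the $T_j$. Drawing the $T_j$ successively from these laws therefore produces each admissible table with probability (3). These probabilities sum to one, which proves the last claim. ∎

#### 3.1.2 Quantile coupling for one table

Consider a hypergeometric $2\times2$ table with entries $N_1,\dots,N_4$ and means $m_1,\dots,m_4$. Define $\tau\ge0$ by $\tau^{-2}=\sum_im_i^{-1}$, with $\tau=0$ if some mean vanishes. Then $\tau^2\le\min_im_i\le4\tau^2$.

Generate the table from $\xi\sim N(0,1)$ by letting its upper left entry $N_1$ be the $\Phi(\xi)$-quantile of its law. Let $g=\sum_iD(N_i,m_i)$ be its statistic $G$, and put $R(\xi)=g-\xi^2$.

**Lemma 3.** *For all margins, $P(|R(\xi)|\ge v)\le10e^{-v/8}$. Moreover, there is an absolute constant $c_0>0$ such that for $\tau\ge C$*

$$\big|\sqrt g-|\xi|\big|\le C/\tau\qquad\text{if }|\xi|\le c_0\tau, \tag{4}$$

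$$\Big|\int_{-v}^vR(\xi)\,d\xi\Big|\le C(v+v^3)/\tau^2\qquad\text{if }0\le v\le c_0\tau. \tag{5}$$

Thus $R$ is of order $1/\tau$, but its symmetric averages are of order $1/\tau^2$.

### 3.2 Conditional Randomisation scenario

In CR the $X_i^*$ are drawn independently from $p(\cdot\mid Z_i)$. Every $N(U,V,z)$ is binomial, and $\mu(x,y,z)=p(x\mid z)\,n(y,z)$. The $X_i^*$ are exchangeable within strata. So, given the margins $N(x,\mathcal Y,z)$, the table has the CP law with these margins, and Lemma 2 holds conditionally on them.

### 3.3 Dependence between blocks

**Lemma 4.** *In both scenarios, for any family of pairwise disjoint blocks and any real functions $h_j$,*

$$\log E^*\exp\Big(\sum_jh_j(T_j)\Big)\le\frac14\sum_j\log E^*\exp\big(4h_j(T_j)\big).$$

*Consequently, $S=\sum_j(h_j(T_j)-E^*h_j(T_j))$ satisfies*

$$\|S\|_2^2\le4\sum_jE^*h_j(T_j)^2,\qquad\|S\|_q^2\le Cq\sum_j\|h_j\|_\infty^2\quad(q\ge2). \tag{6}$$

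## 4 Distribution of $\widehat{CMI}^*$ for both resampling schemes

Define the *effective cell count* by

$$\lambda=\max\Big\{L\ge1:\ \#\{(x,y,z):\mu(x,y,z)<L\}\le IJK/L^3\Big\}.$$

It can be computed from the data, and $\lambda\ge\min\mu$. Along a sequence of tables, $\lambda\to\infty$ if and only if, for each fixed $L$, the fraction of cells with $\mu<L$ tends to zero.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Consider CP or CR, any alphabets, and any sample with $\lambda\ge C$. Then $|\nu-d|\le Cd/\lambda$, and*

$$\left|\frac{P^*\big(2n\,\widehat{CMI}^*\ge t\big)}{Q_\nu(t)}-1\right|\le C\sqrt{\frac{u_\nu(t)}{\lambda}}\qquad\text{for all }t\ge0\text{ with }u_\nu(t)\le c\lambda. \tag{7}$$

*In particular, $\sup_t|P^*(G\ge t)-Q_\nu(t)|\le C/\sqrt\lambda$.*

We derive this from a coupling.

**Theorem 2.** *Under the same assumptions, $|\nu-d|\le Cd/\lambda$. Moreover, the resampled table can be constructed together with $W\sim\chi^2_d$, a variable $\Theta\ge0$ and an event $\Omega_0$ such that*

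$$P(\Omega_0^c)\le Ce^{-c\lambda},\qquad P(\Theta\ge v\mid W)\le Ce^{-cv^2}\quad(v\ge0),$$

$$\Big|\frac d\nu\,G-W\Big|\le\Theta\sqrt{\frac{d+W}\lambda}\quad\text{on }\Omega_0 .$$

*Proof.* **Step 1: construction.** Generate the margins $N(x,\mathcal Y,z)$, which are constant for CP. Independently, take i.i.d. standard normal variables $\xi_1,\dots,\xi_d$, and generate $T_j$ from $\xi_j$ successively as in Section 3.1.2. By Lemma 2 the resulting table has the right law.

Let $\mathcal F_j$ be generated by the margins and $\xi_1,\dots,\xi_j$. Let $\tau_j,R_j$ be the quantities $\tau,R$ for $T_j$, and let $W=\sum_j\xi_j^2$. Then $G=W+\sum_jR_j$.

Call a block *regular* if all four entries of $E\,T_j$ are at least $\lambda$. An irregular block has a quadrant in which every cell has $\mu<\lambda$. Hence level $(l,l')$ contains

$$\text{at most }Cd\,2^{-l-l'}\text{ blocks, of which at most }Cd\,2^{-l-l'}\lambda^{-3}\text{ are irregular.} \tag{8}$$

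Let $j$ be regular. In both schemes the matrix $E\,T_j$ has rank one. Suppose that all entries of $T_j$ are within a factor 2 of their means. Then each product of a row sum and a column sum of $T_j$, divided by the total, is at least $\lambda/8$, so $\tau_j^2\ge\lambda/32$. Put $b=c_0\sqrt{\lambda/32}$ and

$$\mathcal E_j=\{\tau_j^2\ge\lambda/32,\ |\xi_j|\le b\}.$$

By (2), $P(\mathcal E_j^c)\le Ce^{-c\lambda}$.

**Step 2: splitting the error.** Write $R_j=R_j^{(1)}+R_j^{(2)}+R_j^{(3)}$, where

$$\big(R_j^{(1)},R_j^{(2)},R_j^{(3)}\big)=\begin{cases}\big(R_j\mathbb I(\mathcal E_j),\ R_j\mathbb I(\mathcal E_j^c),\ 0\big)&\text{if } j\text{ is regular},\\ (0,\ 0,\ R_j)&\text{otherwise}.\end{cases}$$

The conditional mean $a_j^{(i)}=E(R_j^{(i)}\mid\mathcal F_{j-1})$ is a function of the margins of $T_j$ alone. Setting

$$M_i=\sum_j\big(R_j^{(i)}-a_j^{(i)}\big),\qquad A_i=\sum_j\big(a_j^{(i)}-Ea_j^{(i)}\big),$$

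we have

$$G-\nu=W-d+\sum_{i=1}^3(M_i+A_i). \tag{9}$$

Let $a_j(s)$ be the value that $a_j^{(1)}$ would have if $\xi_j$ had the $N(0,s^2)$ density $\phi_s$, with the quantile map unchanged. It is zero unless $j$ is regular and $\tau_j^2\ge\lambda/32$. In that case Fubini's theorem gives

$$a_j(s)=\int_0^\infty\big(-\phi_s'(v)\big)\int_{|\xi|\le\min(v,b)}R_j(\xi)\,d\xi\,dv .$$

By (5), $|a_j(s)|\le C(1+s^2)/\lambda$ for all $s>0$, and $|a_j'(s)|\le C/\lambda$ for $1/2\le s\le2$. Therefore

$$|a_j^{(1)}|\le C/\lambda,\qquad|a_j(s)-a_j^{(1)}|\le C|s^2-1|/\lambda\quad(s>0). \tag{10}$$

The first claim of Lemma 3 and the Cauchy–Schwarz inequality give

$$E\big(R_j^{(2)}\big)^2\le Ce^{-c\lambda},\qquad|a_j^{(3)}|\le C. \tag{11}$$

By (8), (10) and (11), $|\nu-d|=|\sum_jER_j|\le Cd/\lambda$. As $\lambda$ is large, $d/2\le\nu\le2d$.

**Step 3: all terms except $M_1$.** Apply (6) on each level and add the norms. By (8), the sums over levels are geometric. Using also the orthogonality of martingale differences for $M_2$, we obtain

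$$\|A_1+A_3\|_q\le C\sqrt{qd}/\lambda\quad(q\ge2),\qquad\|A_2\|_2+\|M_2\|_2\le C\sqrt d\,e^{-c\lambda}. \tag{12}$$

By Markov's inequality, with $q=\lambda$ in the first bound, each of $|A_1+A_3|$, $|A_2|$, $|M_2|$ exceeds $C\sqrt{d/\lambda}$ with probability at most $Ce^{-c\lambda}$.

If all blocks are regular, then $M_3=0$. Otherwise some cell has $\mu<\lambda$, which forces $\lambda^3\le4d$. The sum $M_3$ consists of at most $Cd/\lambda^3$ martingale differences, which are conditionally sub-exponential by Lemma 3. Hence

$$Ee^{\theta M_3}\le\exp(C\theta^2d/\lambda^3)\qquad\text{for }|\theta|\le c.$$

The choice $\theta=\pm c\sqrt{\lambda^3/(4d)}$ gives $P(|M_3|>\sqrt{d/\lambda})\le Ce^{-c\lambda}$.

Let $\Omega_0$ be the event that these four terms are at most $C\sqrt{d/\lambda}$ in absolute value and that $|\sqrt W-\sqrt d|\le\sqrt\lambda$. With Lemma 1(1), $P(\Omega_0^c)\le Ce^{-c\lambda}$.

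**Step 4: the term $M_1$ given $W$.** Fix $w>0$ and put $s^2=w/d$. Let $P^w$ be the conditional law given $W=w$. Under it, $(\xi_j)$ is uniform on a sphere and independent of the margins. Let $P_s$ be the law under which the $\xi_j$ are instead i.i.d. $N(0,s^2)$.

Put $\Delta_j=R_j^{(1)}-a_j(s)$ and $S=\sum_j\Delta_j$. By (10) and (4),

$$|M_1-S|\le C|w-d|/\lambda,\qquad|\Delta_j|\le C(1+s+|\xi_j|)/\sqrt\lambda. \tag{13}$$

Under $P_s$ the $\Delta_j$ are conditionally sub-Gaussian martingale differences. So a sum of at most $m$ consecutive ones has $L^q(P_s)$ norm at most $C(1+s)\sqrt{qm/\lambda}$.

For $2\le m<d$, the density of $P^w$ with respect to $P_s$ on $\mathcal F_{d-m}$ is

$$\frac{f_m\big(d-s^{-2}\sum_{j\le d-m}\xi_j^2\big)}{f_d(d)}\le C\sqrt{d/m}.$$

If $d\ge3$, set $m_0=d$ and $m_i=\lceil m_{i-1}/2\rceil$, stopping when $m_i=2$. Then $m_i\le2^{1-i}d$. The sum of $\Delta_j$ over $d-m_{i-1}<j\le d-m_i$ has at most $m_i$ terms and is $\mathcal F_{d-m_i}$-measurable. For $q\ge2$, its $L^q(P^w)$ norm is therefore at most

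$$C(d/m_i)^{1/4}(1+s)\sqrt{qm_i/\lambda}\le C\,2^{-i/4}\sqrt{q(d+w)/\lambda}.$$

For every $d$, at most two indices remain. By (13) and $|\xi_j|\le\sqrt w$, each contributes at most $C\sqrt{(d+w)/\lambda}$. Summing gives

$$\|S\|_{L^q(P^w)}\le C\sqrt{q(d+w)/\lambda}\qquad(q\ge2). \tag{14}$$

**Step 5: conclusion.** Now define $S$ with $w=W$. By (9),

$$G-\frac\nu dW=\Big(1-\frac\nu d\Big)(W-d)+\sum_i(M_i+A_i).$$

On $\Omega_0$ we have $|W-d|/\lambda\le\sqrt{2(d+W)/\lambda}$. The right-hand side is thus at most $|S|+C\sqrt{(d+W)/\lambda}$ in absolute value. Take $\Theta=2C+2|S|\sqrt{\lambda/(d+W)}$. Its conditional tail bound follows from (14). ∎

*Proof of Theorem 1.* Put $t'=td/\nu$, $u=u_\nu(t)$ and $u'=u_d(t')$. Lemma 1(2) with $v=t/\nu$ gives $|\log(u/u')|\le C/\lambda$. Hence $u'\asymp u$ and $Q_\nu(t)/Q_d(t')=1+O(u/\lambda)$. Also $e^{-c\lambda}\le CQ_d(t')/\sqrt\lambda$ when $u/\lambda$ is small enough. It therefore suffices to prove

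$$\big|P(dG/\nu\ge t')-Q_d(t')\big|\le Ce^{-c\lambda}+C\,Q_d(t')\sqrt{u'/\lambda}. \tag{15}$$

Let $d\ge2$. Suppose that $\Omega_0$ occurs, together with exactly one of the events $\{dG/\nu\ge t'\}$ and $\{W\ge t'\}$. Then $\Theta\ge|W-t'|\sqrt{\lambda/(d+W)}$. So the left side of (15) is at most

$$Ce^{-c\lambda}+C\int_0^\infty f_d(w)\exp\Big(-\frac{c\lambda(w-t')^2}{d+w}\Big)dw .$$

Put $\delta=\sqrt{(d+t')/\lambda}$. Since $\lambda\ge1/\delta$,

$$\frac{\lambda(w-t')^2}{d+w}\ge\frac12\min\Big\{\frac{(w-t')^2}{\delta^2},\ \lambda|w-t'|\Big\}\ge\frac12\Big(\frac{|w-t'|}\delta-1\Big).$$

Apply Lemma 1(4) at $t'$. The product $H\delta=C\sqrt{u'/\lambda}$ is small, so the integral is at most $CH\delta\,Q_d(t')$. This is (15).

Let $d=1$. The only block is regular, because $4/\lambda^3<1$. On $\mathcal E_1$, (4) and $\nu=1+O(1/\lambda)$ give $|\sqrt{G/\nu}-|\xi_1||\le C/\sqrt\lambda$. As $t'\le2u'\le\lambda$,

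$$P\Big(\big||\xi_1|-\sqrt{t'}\big|\le C/\sqrt\lambda\Big)\le C\phi(\sqrt{t'})/\sqrt\lambda\le C\,Q_1(t')\sqrt{u'/\lambda},$$

and (15) follows again.

For the last assertion, use $Q_\nu(t)\sqrt{u_\nu(t)}\le1$ in the range of (7). Beyond that range both tails are at most $Ce^{-c\lambda}$, by monotonicity. ∎

The next result, proved in the Appendix, shows that (7) is sharp.

**Proposition 1.** *Let $I=J=2$, $n(x,z)=n(y,z)=2m$ and $p(x\mid z)=1/2$, so that $\lambda=m$.*

1. *Let $K=1$ and $1\le v\le cm$. For each of CP and CR there is $t$ with $u_\nu(t)\asymp v$ at which the left side of (7) is at least $c\sqrt{v/m}$.*
2. *For CP, fix $m$ and $v>0$, and define $t$ by $Q_\nu(t)=\bar\Phi(v)$. As $K\to\infty$, $P^*(G\ge t)\to\bar\Phi(v/\sigma_m)$, where $\sigma_m^2=1+3/(8m)+o(1/m)$.*

**Remark 1.** Take $v^2=2\theta m$ in part 2. The limiting ratio of the two tails then tends to $e^{3\theta/8}$ as $m\to\infty$. So the range $u_\nu(t)=o(\lambda)$, in which the ratio tends to one, cannot be enlarged even if $d\to\infty$. Part 2 also shows that a large but fixed $\lambda$ does not suffice for asymptotic exactness.

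**Remark 2.** By (15), the bound (7) also holds for the Bartlett approximation $Q_d(td/\nu)$. We have not evaluated $c$ and $C$, and we do not claim that the exponent 3 in the definition of $\lambda$ is the best possible.

## 5 Application to conditional independence testing

We first allow any number of degrees of freedom. This covers both the asymptotic test and the `df estimation` test of [1, 2].

**Corollary 1.** *Let $\lambda\ge C$, $k>0$ and $\varepsilon=\lambda^{-1/2}+|k-\nu|/\sqrt d$. For CP and CR,*

$$\left|\frac{P^*(G\ge t)}{Q_k(t)}-1\right|\le C\varepsilon\sqrt{u_k(t)}\qquad\text{whenever }\varepsilon\sqrt{u_k(t)}\le c .$$

*For $k=d$ we have $\varepsilon\le\lambda^{-1/2}+C\sqrt d/\lambda$. If $k$ is the average of $B$ independent resampled values of $G$, then $\varepsilon\le\lambda^{-1/2}+vB^{-1/2}$ with probability at least $1-C/v^2$.*

*Proof.* The assumption implies $k,\nu\ge d/4$. By Lemma 1(3), $|\sqrt{u_k(t)}-\sqrt{u_\nu(t)}|\le C\varepsilon$. Hence $|\log(Q_k(t)/Q_\nu(t))|\le C\varepsilon\sqrt{u_k(t)}$, and Theorem 1 gives the first two claims.

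For the last, note that $E^*g_j^2\le C$ by Lemma 3. Applying (6) on each level and using (8) gives $\operatorname{Var}^*G\le Cd$. Chebyshev's inequality finishes the proof. ∎

Thus a resampling p-value of size $\alpha$ is recovered with small relative error once $\lambda$ and $B$ are large compared with $\log(e/\alpha)$. The exact Monte Carlo p-value cannot reach $\alpha$ unless $B\ge1/\alpha-1$.

**Remark 3.** In the setting of [1], $p$ is fixed and positive, so $\liminf\lambda/n\ge\min p(x\mid z)p(y,z)>0$ almost surely. Corollary 1 then strengthens (1) as follows: almost surely, for all large $n$,

$$\left|\frac{P^*(G\ge t)}{Q_d(t)}-1\right|\le C_p\sqrt{\frac{1+t}n}\qquad\text{for }0\le t\le c_pn,$$

where $c_p,C_p>0$ depend only on $p$.

When the alphabets grow, the classical number of degrees of freedom can fail.

**Corollary 2.** *Consider CP or CR along any sequence of samples and alphabets with $\lambda\to\infty$. Then $\sup_t|P^*(G\ge t)-Q_d(t)|\to0$ if and only if $\nu-d=o(\sqrt d)$. If $\min\mu\to\infty$, this is equivalent to*

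$$\sum_{x,y,z}\frac1{\mu(x,y,z)}=o(\sqrt d).$$

*Proof.* Sufficiency follows from Corollary 1 and the monotonicity of tails. Conversely, suppose that $|\nu-d|/\sqrt d$ stays away from zero along a subsequence. Since $|\nu-d|\le Cd/\lambda$, we have $d\to\infty$ there. By Theorem 1 and the central limit theorem, $P^*(G\ge\nu)\to1/2$, while $Q_d(\nu)$ stays away from $1/2$.

For the second claim, let $S_z$ be the sum over $x$ of $n(z)/n(x,z)$ for CP, and of $1/p(x\mid z)$ for CR. Let $S_z'=\sum_yn(z)/n(y,z)$. In the Appendix we verify the following uniform version of Williams' correction [23], valid for $\min\mu\ge1$:

$$\nu-d=\sum_z\frac{(S_z-1)(S_z'-1)}{6n(z)}+O\Big(\sum_{x,y,z}\mu(x,y,z)^{-3/2}\Big). \tag{16}$$

Now $S_z,S_z'\ge4$ and $S_zS_z'/n(z)=\sum_{x,y}1/\mu(x,y,z)$. Hence $\nu-d\asymp\sum1/\mu$ once $\min\mu$ is large. ∎

If all $\mu$ are of order $n/(IJK)\to\infty$, the condition reads $IJK=o(n^{2/3})$. This exponent is familiar from exponential families [24]. In the same setting, Theorem 1 needs only $IJK=o(n)$.

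Finally, we consider the level of the test and compare the two scenarios.

**Corollary 3.** *Let the sample be i.i.d. with $X\perp\!\!\!\perp Y\mid Z$, and put $L=n\min p(x,y,z)$.*

1. *For either scheme, consider the test that rejects when $\nu>0$ and $Q_\nu(2n\widehat{CMI})\le\alpha$. If $\log(e/\alpha)\le cL$, it rejects with probability $\alpha\big(1+O(\sqrt{\log(e/\alpha)/L})\big)$.*
2. *With probability at least $1-Ce^{-cL}$, for all $t$ with $u:=u_{\nu_{CR}}(t)\le cL$,*

$$\left|\frac{P^*_{CP}(G\ge t)}{P^*_{CR}(G\ge t)}-1\right|\le C\sqrt{u/L}.$$

*Proof.* We may assume that $L$ is large. Apply (2) to $n(x,z)$, $n(y,z)$ and $n(z)$. In either scheme, a given cell has $\mu<L/8$ with probability at most $6e^{-L/8}$. Markov's inequality for the number of such cells gives $P(\lambda<L/8)\le Ce^{-cL}$.

Given $(Y_i,Z_i)_{i\le n}$, the observed table has the CR law. Given also the counts $n(x,z)$, it has the CP law. In each case $\nu$ and $\lambda$ are functions of the conditioning variables. Part 1 follows from (7) at the point where $Q_\nu(t)=\alpha$. The term $Ce^{-cL}$ is absorbed when $\log(e/\alpha)/L$ is small.

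For part 2, condition on $(Y_i,Z_i)_{i\le n}$ with $\lambda_{CR}\ge L/8$, and use the CR construction of Theorem 2. By (9), $\nu_{CP}-\nu_{CR}$ is distributed as

$$E(G-\nu\mid\mathcal F_0)=E(A_1+A_3\mid\mathcal F_0)+E(A_2\mid\mathcal F_0).$$

Conditional expectation does not increase the norms in (12). So $|\nu_{CP}-\nu_{CR}|\le C\sqrt{d/L}$ outside an event of probability $Ce^{-cL}$. Now apply Corollary 1 with $k=\nu_{CR}$ to both schemes. ∎

## Appendix

We prove Lemmas 1, 3 and 4, then formula (16), and finally Proposition 1.

*Proof of Lemma 1.* Let $\Gamma=\chi_k^2/k$ and $h(v)=v-1-\log v\ge(\sqrt v-1)^2$. Chernoff's bound gives $P(kh(\Gamma)/2\ge v)\le2e^{-v}$, which implies part 1. Integrating this bound, we get for any event $A$ of positive probability

$$E\big(h(\Gamma)\mid A\big)\le\frac2k\Big(1+\log\frac2{P(A)}\Big)\le\frac4k\big(1-\log P(A)\big). \tag{17}$$

The density of $\Gamma$ is proportional to $v^{-1}e^{-kh(v)/2}$. Hence

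$$\tfrac d{dk}u_k(kv)=\tfrac12\big(E(h(\Gamma)\mid\Gamma\ge v)-Eh(\Gamma)\big).$$

By (17), both expectations lie in $[0,4u_k(kv)/k]$. This proves part 2.

Similarly,

$$0\le-\partial_ku_k(t)=\tfrac12\big(E(\log\Gamma\mid k\Gamma\ge t)-E\log\Gamma\big).$$

We have $\log\Gamma\le2\sqrt{h(\Gamma)}$ and $-E\log\Gamma=Eh(\Gamma)$. By (17), the right side is at most $2\sqrt{u_k(t)/k}+2/k$. This proves part 3.

For part 4, put $u=u_k(t)$ and $t_1=\max(t,k)$. Part 1 gives $t_1-k\le2\sqrt{2ut_1}$. On $[t_1,t_1+\sqrt{t_1/u}]$ we therefore have

$$-(\log f_k)'(w)=\frac{w-k+2}{2w}\le C\sqrt{u/t_1}.$$

Thus $Q_k(t_1)\ge cf_k(t_1)\sqrt{t_1/u}$, that is, $f_k/Q_k\le H$ at $t_1$. Since $f_k$ is log-concave, $f_k/Q_k$ is nondecreasing. So for $w\le t_1$,

$$f_k(w)\le HQ_k(w)\le HQ_k(t)e^{H|w-t|}.$$

For $w>t_1$, we have $f_k(w)\le f_k(t_1)\le HQ_k(t)$. ∎

*Proof of Lemma 3.* By (2), $P(g\ge v)\le8e^{-v/8}$. As $|R|\le\max(g,\xi^2)$, the first claim follows. From now on $\tau$ is large.

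**Point probabilities.** Put $x=N_1-m_1\in\Lambda:=\mathbb Z-m_1$ and $\theta=x/\tau^2$. Then $N_i=m_i\pm x=m_i(1+\omega_i\theta)$, where $\omega_i=\pm\tau^2/m_i$ and $\sum_i|\omega_i|=1$. Taylor's formula gives

$$D(m(1+v),m)=mv^2\eta(v),\qquad\eta(v)=2\int_0^1\frac{1-s}{1+sv}\,ds .$$

Hence $g=r(x)^2$, where

$$r(x)=\tau\rho(x/\tau^2),\qquad\rho(\theta)=\theta\Big(\sum_i|\omega_i|\,\eta(\omega_i\theta)\Big)^{1/2}.$$

On $[-1/2,1/2]$ the first three derivatives of $\rho$ are bounded by an absolute constant, and $\rho(0)=0$, $\rho'(0)=1$. Choose an absolute $c_1\le1/2$ such that $1/2\le\rho'\le2$ on $[-c_1,c_1]$. For $|x|\le c_1\tau^2$ we then have $r'\asymp\tau^{-1}$, $r''=O(\tau^{-3})$ and $r'''=O(\tau^{-5})$.

If $|x|\le\tau^2/2$, all entries are at least $\tau^2/2$. By Stirling's formula, the probability of $x\in\Lambda$ is then

$$\pi(x)=\tau^{-1}\phi(r(x))\prod_i(1+\omega_i\theta)^{-1/2}\,e^{O(\tau^{-2})}. \tag{18}$$

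Here we used that $\tau^2$ equals the product of the four margins divided by the cube of the total.

Let $\ell(\theta)=-\frac12\sum_i\log(1+\omega_i\theta)-\log\rho'(\theta)$ and $\kappa=-\ell'(0)/\tau=O(1/\tau)$. For $|\theta|\le c_1$ we have $\ell(\theta)=-\kappa r+O(r^2/\tau^2)$. So (18) becomes

$$\pi(x)=\psi(x)\,e^{O((1+r^2)/\tau^2)},\qquad\psi(x)=\phi(r(x)+\kappa)\,r'(x).$$

Moreover, $(\log\psi)'=O((1+|r|)/\tau)$ and $(\log\psi)''=O(\tau^{-2})$. Hence the integral of $\psi$ over $[x-\frac12,x+\frac12]$ is also $\psi(x)e^{O((1+r^2)/\tau^2)}$, because the linear term cancels. For $x\in\Lambda$ with $|x|\le c_1\tau^2-1$ we conclude that

$$\pi(x)=\int_{r(x-1/2)+\kappa}^{r(x+1/2)+\kappa}\phi(v)\Big(1+O\Big(\frac{1+v^2}{\tau^2}\Big)\Big)dv. \tag{19}$$

**Quantiles.** The remaining values of $x$ have total probability $O(e^{-c\tau^2})$, by (2) applied to the entry with the smallest mean. The normal mass outside the intervals in (19) is also $O(e^{-c\tau^2})$.

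Take a small absolute $c_2>0$ and $x'\in\Lambda+\frac12$ with $0\le x'\le c_2\tau^2$. Put $v'=r(x')+\kappa\in[-1,2c_2\tau+1]$. Summing (19) gives

$$P(N_1-m_1>x')=\bar\Phi(v')\Big(1+O\Big(\frac{1+v'^2}{\tau^2}\Big)\Big).$$

For small $c_2$ and large $\tau$, the exponentially small terms are absorbed and the error term is below $1/10$. Write the left side as $\bar\Phi(\zeta(x'))$, so that $\zeta(x')\ge-2$. Since $-(\log\bar\Phi)'(v)\asymp1+|v|$ for $v\ge-2$, we obtain

$$\zeta(x')=r(x')+\kappa+O\big((1+|r(x')|)/\tau^2\big). \tag{20}$$

The same argument with lower tails gives (20) for $-c_2\tau^2\le x'<0$.

**The coupling error.** The value $x$ is produced exactly when $\xi\in(\zeta(x-\frac12),\zeta(x+\frac12)]$. For $|x|\le c_2\tau^2-1$ these intervals cover $[-c_0\tau,c_0\tau]$, where $c_0=c_2/4$. By (20), each has length $O(1/\tau)$ and midpoint

$$\bar\zeta=r(x)+\kappa+O\big((1+|r(x)|)/\tau^2\big).$$

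Thus $r(x)-\xi=O(1/\tau)$, which proves (4). Furthermore,

$$R(\xi)=2\xi(r-\xi)+(r-\xi)^2=2\bar\zeta(\bar\zeta-\xi)-2\kappa\xi+O\big((1+\xi^2)/\tau^2\big).$$

Integrate over $[-v,v]$. The first term has integral zero over each complete interval. There are at most two incomplete intervals, and they contribute at most

$$C(v+\tau^{-1})\,\tau^{-1}\min(v,\tau^{-1})\le Cv/\tau^2.$$

The second term is odd, and the third contributes $O((v+v^3)/\tau^2)$. This proves (5). ∎

*Proof of Lemma 4.* Consider a continuous-time Markov chain on the support of $(X_i^*)_{i\le n}$. For CP, each pair of observations in a common stratum exchanges its $X$-values at rate one. For CR, each $X_i^*$ is redrawn at rate one. The chain is irreducible with stationary law $P^*$. Let $\mathcal L$ be its generator.

For a block $U\times V\times\{z\}$, group the rows of stratum $z$ into $U_1$, $U_2$ and the rest, and group the columns likewise. For CP, $T_j$ and the fixed margins determine the grouped table. For CR, they determine its first two columns. In both cases the jump rates of $T_j$ depend on $T_j$ only. Hence $F_j=e^{t\mathcal L}\exp(4h_j(T_j))$ is a positive function of $T_j$ for each $t\ge0$.

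A jump $\omega\to\omega'$ changes at most four cells, and so at most four of the $F_j$. By the inequality between arithmetic and geometric means,

$$\prod_j\Big(\frac{F_j(\omega')}{F_j(\omega)}\Big)^{1/4}-1\le\frac14\sum_j\Big(\frac{F_j(\omega')}{F_j(\omega)}-1\Big).$$

Let $\Pi_t=\prod_jF_j^{1/4}$. Multiplying by $\Pi_t(\omega)$ and by the jump rate, and summing over $\omega'$, gives $\mathcal L\Pi_t\le\partial_t\Pi_t$. Since $E^*\mathcal L\Pi_t=0$, the mean $E^*\Pi_t$ is nondecreasing. Comparing $t=0$ with $t\to\infty$ proves the first claim.

Now replace $h_j$ by $\theta(h_j-E^*h_j)$. Letting $\theta\to0$ gives the first bound in (6). Hoeffding's lemma gives $E^*e^{\theta S}\le\exp(2\theta^2\sum_j\|h_j\|_\infty^2)$, which implies the second. ∎

*Proof of (16).* Uniformly for $v\ge-1$,

$$D(m(1+v),m)=m\big(v^2-v^3/3+v^4/6+O(|v|^5)\big).$$

Let $N$ be a hypergeometric entry with total $n_0$, row and column proportions $a,b$, and mean $m=n_0ab\ge1$. Its second and third central moments are

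$$\sigma^2=m(1-a)(1-b)\frac{n_0}{n_0-1}\qquad\text{and}\qquad\sigma^2(1-2a)(1-2b)\frac{n_0}{n_0-2}.$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [25]. So its fourth central moment is $3\sigma^4+O(m)$, and $E|N-m|^5=O(m^{5/2})$. Substituting, and using $1/n_0=ab/m$, we get

$$E\,D(N,m)=(1-a)(1-b)+\frac{(1-a^2)(1-b^2)}{6m}+O(m^{-3/2}).$$

For a binomial variable with success probability $a$ and mean $m$, the same calculation gives this formula with $b=0$.

For CP, $G=\sum_{x,y,z}D(N(x,y,z),\mu(x,y,z))$. For CR, $G$ equals this sum minus $\sum_{x,z}D\big(N(x,\mathcal Y,z),\,n(z)p(x\mid z)\big)$. Summing the expectations gives (16) in both cases. ∎

*Proof of Proposition 1.* **Part 1.** Write the row sums as $2m\pm\Delta$. The event that $\Delta$ is even and $|\Delta|\le\sqrt m$ has probability one for CP and at least $c$ for CR. On this event, the deviation $x$ from the proof of Lemma 3 is an integer, and

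$$G=g(x,\Delta)=\frac{x^2}m\Big[F\Big(1+\frac\Delta{2m}\Big)+F\Big(1-\frac\Delta{2m}\Big)\Big],\qquad F(s)=\frac{\eta(\frac x{ms})+\eta(-\frac x{ms})}s .$$

Take $x=\lceil\sqrt{vm}\rceil$ and $t_0=g(x,0)\asymp v$. As $F''$ is bounded near 1, we have $g(x,\Delta)=t_0+O(v/m)$. By (18), an interval around $t_0$ of length $O(v/m)$ has $P^*$-probability at least $cm^{-1/2}e^{-t_0/2}$.

Since $\nu=1+O(1/m)$, both $Q_\nu$ and $f_\nu$ are of order $v^{-1/2}e^{-t_0/2}$ on this interval. Its probabilities under the two laws thus differ by at least

$$\big(c\sqrt{v/m}-Cv/m\big)\,Q_\nu(t_0).$$

For small $v/m$, the claim holds at one of its endpoints.

**Part 2.** Here $G$ is a sum of $K$ independent copies of $g=g(x,0)$. The central limit theorem, applied to $G$ and to $\chi^2_\nu$, gives the stated limit with $\sigma_m^2=\operatorname{Var}g/(2Eg)$. We have

$$g=\frac{4x^2}m+\frac{2x^4}{3m^3}+O\Big(\frac{x^6}{m^5}\Big).$$

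The hypergeometric moments are

$$Ex^2=\frac{m^2}{4m-1},\qquad \frac{Ex^4}{(Ex^2)^2}=3-\frac{2(m-1)}{m(4m-3)},\qquad Ex^6\sim\frac{15m^3}{64},\qquad Ex^8=O(m^4).$$

They yield $Eg=1+3/(8m)+o(1/m)$ and $Eg^2=3+9/(4m)+o(1/m)$, which gives the expansion of $\sigma_m^2$. ∎
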